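\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Data fusion for sequential treatments: sharp thresholds on the randomization needed under bounded hidden confounding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trial and a confounded observational study together identify the heterogeneity of treatment effect (HTE) and the confounding function of one treatment decision, because the trial randomizes that decision. We consider $K$ successive decisions, at most $k$ of which can be randomized in any patient. We assume that outcomes are bounded, that the studies share their causal mechanisms, and that usual care, given all hidden variables, has a density ratio in $[\ell,u]$ relative to a known randomization rule. We do not model the HTE, the confounding function, or the time-varying hidden confounders. A signed meta-analysis with universal weights has the smallest possible worst-case bias, and this bias has two all-or-nothing transitions as $K$ grows. All dynamic regimes supported by the rule are evaluated with exponentially small bias if $\lim k/K>(u-\ell)/(u+\ell)$. When $\ell u\le1$, the law of the fully randomized trial is recovered in total variation above a second explicit threshold, which equals $2\{(\Lambda-1)/(\Lambda+1)\}^2$ for $u=1/\ell=\Lambda\le3$. Below each threshold the corresponding worst-case bounds become trivial, even for adaptive trials of unlimited size. The lower bounds need a divisibility condition, met by continuous treatments and by binary treatments under latent positivity. We also find the minimax risk, within absolute constants, when the randomized decisions are chosen at enrollment. The saving is in randomizations per patient, and such trials need a size exponential in $K$.

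\noindent\textbf{keywords:} Confounding function; dynamic treatment regime; partial identification; potential theory; sensitivity analysis.
\end{abstract}

\section{Introduction}

Chronic diseases are managed through a sequence of treatment decisions, and precision medicine asks how the effect of a whole strategy varies across patients. A trial that randomizes every decision answers this question \citep{murphy}. Often, however, only a few decisions per patient can be randomized, and the others are left to the physician. Observational studies record entire treatment histories, but each decision may reflect symptoms that were never recorded. Every available data source is then confounded for the effect of the strategy.

For a single decision, \citet{yang} coupled a trial with an observational study through the confounding function, the gap between the observed and causal effects given the covariates. They showed that this function, which a sensitivity analysis can only postulate, becomes identifiable together with the heterogeneity of treatment effect (HTE). In their framework the trial identifies the HTE by itself. The observational study adds precision through a parametric model for the confounding function, and adds none when that model contains the HTE model. Their HTE model is the one-decision case of a structural nested mean model \citep{robins}. This suggests a basic question about longer sequences. If the confounding function is not modeled at all, how much of the randomization can data fusion replace?

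In this paper, we answer this question for $K$ decisions, at most $k$ of which are randomized in any patient. We assume bounded outcomes and common causal mechanisms across the studies. We also assume that the treatment density under usual care, given all hidden variables, lies between $\ell$ and $u$ times a known reference density, which is the rule used at the randomized decisions. The hidden variables may have any dimension, persist over time, and respond to earlier treatments. We combine the studies by a meta-analysis whose weights can be negative and depend only on $(K,k,\ell,u)$. Under a divisibility condition on the reference, no method has a smaller worst-case bias, even one that sees the physician's intentions and overrides them adaptively (Theorem~\ref{thm:radius}).

Our main results show that this bias jumps from its trivial value to zero at explicit values of $k/K$ as $K\to\infty$ (Theorems~\ref{thm:all} and~\ref{thm:law}). To illustrate, let the treatments be binary, and suppose only that each option has probability at least $\epsilon$ under usual care given the hidden variables. The threshold for evaluating every dynamic regime, and for finding the best one, is
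\[
k/K=1-2\epsilon .
\]
The threshold for reconstructing the law of the fully randomized trial is
\[
k/K=1-2\{\epsilon(1-\epsilon)\}^{1/2}\ \text{ if }\epsilon\ge(2-\sqrt2)/4,\qquad k/K=1-(2-4\epsilon)^{-1}\ \text{ otherwise.}
\]
For $\epsilon=0.2$, the two fractions are $60\%$ and $20\%$. These results concern identification. We also determine the minimax risk of estimation when the randomized decisions are chosen at enrollment (Theorem~\ref{thm:risk}). It shows that the reduction in randomization is paid for by a trial size exponential in $K$. All proofs are given in the last section.

Three lines of research are closest to ours.

\textit{Data Fusion}. \citet{kallus} and \citet{yang} learn a structured confounding function for one decision. For several treatments, \citet{lee} and \citet{kivva} give graphical criteria for exact identification from a collection of experiments. Joint effects are in general not identified from observational data and single-treatment experiments. \citet{saeng} and \citet{kekic} restore identification by assuming additive Gaussian noise and an additive outcome mechanism, respectively. Exact identification also fails in our model whenever $k<K$. We measure the size of the failure, which turns out to be exponentially small on one side of a threshold and almost total on the other.

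\textit{Sensitivity Analysis}. Our density-ratio bound includes a stagewise version of the marginal sensitivity model \citep{tan06}, in the form used for continuous treatments by \citet{jesson} and \citet{bonvini}. Bounds for sequential treatments from observational data are studied by \citet{namkoong}, \citet{tan23}, and \citet{alvarez}, under various restrictions on the confounding. That literature concerns $k=0$, and a fully randomized trial has $k=K$. We describe the range between them.

\textit{Extrapolation and Duality}. Signed weights have long been used to extrapolate beyond an experiment, as in species estimation \citep{good}, population recovery \citep{psw}, and staggered rollouts with low-degree interference \citep{cortez}. We make no low-degree assumption. Our pairing of linear estimators with two-point lower bounds follows \citet{donoho} and \citet{pw}. The analytic tools come from the theory of incomplete and weighted polynomials \citep{lorentz,saff}. The constant in Theorem~\ref{thm:all} also governs the coefficients of powers of a Blaschke factor \citep{szehr}. Our contributions are the exact reduction of sequential data fusion to two approximation problems and the thresholds for those problems.

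\section{Basic setup and identification}

\subsection{Notation, causal effects, and data sources}

Let $X$ be the baseline covariates. We fix a value $x$ that is represented in all the studies, condition on $X=x$ throughout, and usually omit it from the notation. None of our weights or bounds depends on $x$.

Before decision $t=1,\ldots,K$, the patient has measured covariates $L_t$ and hidden covariates $U_t$, and then receives treatment $A_t$. All variables take values in standard Borel spaces. The measured and full histories are
\[
H_t=(L_1,A_1,\ldots,A_{t-1},L_t),\qquad G_t=(H_t,U_1,\ldots,U_t).
\]
The outcome is $Y\in[-1,1]$, and the observed record is $O=(H_K,A_K,Y)$. A \emph{model} consists of kernels for $(L_t,U_t)$ given $(G_{t-1},A_{t-1})$, a kernel for $Y$ given $(G_K,A_K)$, and kernels $\pi_t(\cdot\mid G_t)$ that describe treatment under usual care.

Fix known reference kernels $e_t(\cdot\mid H_t)$. For $S\subseteq\{1,\ldots,K\}$, \emph{study $S$} draws $A_t$ from $e_t$ when $t\in S$ and leaves $A_t$ to usual care otherwise. Write $\E_S$ for expectation in this study. Thus $S=\emptyset$ is the observational study. The fully randomized trial has $S=\{1,\ldots,K\}$, and we write $\E_*$ for its expectation. Only studies with $|S|\le k$ are available, where $0\le k<K$.

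A \emph{regime} $d$ is a sequence of kernels $d_t(\cdot\mid H_t)$ that are absolutely continuous with respect to $e_t$. Its value $\mu_d(x)$ is the mean outcome when all treatments are drawn from $d$, so that
\[
\mu_d=\E_*[W_dY],\qquad W_d=\prod_{t=1}^K\frac{\de d_t}{\de e_t}(A_t\mid H_t).
\]
The HTE comparing two regimes is $\tau(x)=\mu_d(x)-\mu_{d'}(x)$.

\subsection{Assumptions and the confounding function}

\begin{Assumption}[Transportability]\label{as:transport}
Given $X=x$, all studies share one model and differ only in how treatments are assigned.
\end{Assumption}

Assumption~\ref{as:transport} is stronger than the transportability of the treatment contrast used by \citet{yang}. It requires that patients and physicians respond to an earlier treatment in the same way whether or not it was randomized.

\begin{Assumption}[Bounded confounding]\label{as:ratio}
For known constants $0<\ell<1<u<\infty$, the density $r_t(a)=(\de\pi_t/\de e_t)(a\mid G_t)$ exists and satisfies $\ell\le r_t(a)\le u$ for all $t$, $a$, and $G_t$.
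\end{Assumption}

The following constants appear throughout:
\[
p_0=\frac{1-\ell}{u-\ell},\qquad p_1=up_0,\qquad q_0=1-p_0,\qquad q_1=1-p_1=\ell q_0 .
\]
Our lower bounds also require that the reference can be split in the proportion $p_0:q_0$.

\begin{Assumption}[Divisibility]\label{as:split}
There are measurable real functions $v_t(a,h)$ such that, for all $t$, $h$, and $w\in[0,1)$, the set $\{a:(v_t(a,h)+w)\bmod1<p_0\}$ has probability $p_0$ under $e_t(\cdot\mid h)$.
\end{Assumption}

\begin{example}[Latent positivity]\label{ex:binary}
Let $A_t\in\{0,1\}$, let $e_t$ be a fair coin, and suppose $\epsilon\le\pi_t(1\mid G_t)\le1-\epsilon$ with $0<\epsilon<1/2$. Then $\ell=2\epsilon$, $u=2-2\epsilon$, and $p_0=1/2$. Assumption~\ref{as:split} holds with $v_t=a/2$, and every dynamic treatment rule is a regime.
\end{example}

\begin{example}[Marginal sensitivity model]\label{ex:msm}
Let $A_t$ be a dose, and let $e_t$ be the observational propensity, that is, the law of $A_t$ given $H_t$ in the observational study. Take $u=1/\ell=\Lambda$. If $e_t$ has a continuous distribution function, Assumption~\ref{as:split} holds with $v_t$ equal to that function.
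\end{example}

We define the confounding function of a regime as
\[
\lambda_d(x)=\E_\emptyset[W_dY]-\mu_d(x).
\]
When $e_t$ is the observational propensity, the first term is the usual inverse probability weighted functional. For one binary decision, $\lambda_1-\lambda_0$ is then the confounding function of \citet{yang}. The observational study identifies the first term, so every identification bound below for $\mu_d$ is also a bound for $\lambda_d$.

\subsection{Direct analyses and the need for signed weights}

Write $r=(r_1(A_1),\ldots,r_K(A_K))$. For weights $c=(c_0,\ldots,c_k)\in\mathbb R^{k+1}$, define the \emph{integrative functional} $\E^c$ and its error polynomial $F_c$ by
\[
\E^c[g]=\sum_{i=0}^kc_i\binom Ki^{-1}\sum_{|S|=i}\E_S[g(O)],\qquad
F_c(r)=1-\sum_{i=0}^kc_iM_i(r),
\]
where $M_i(r)=\binom Ki^{-1}\sum_{|S|=i}\prod_{t\notin S}r_t$.

\begin{Proposition}\label{prop:bias}
Under Assumptions~\ref{as:transport} and~\ref{as:ratio}, if $\E_*|g(O)|<\infty$, then $\E_*[g]-\E^c[g]=\E_*[gF_c(r)]$.
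\end{Proposition}

This holds because the law of $(G_K,A_K,Y)$ in study $S$ has density $\prod_{t\notin S}r_t$ with respect to its law in the fully randomized trial.

Consider Example~\ref{ex:binary} with $K=2$ and $k=1$. A trial that randomizes only the first decision has error polynomial $1-r_2$, whose size can be $1-2\epsilon$. The combination $\E_{\{1\}}+\E_{\{2\}}-\E_\emptyset$ has error polynomial $(1-r_1)(1-r_2)$, so its bias for any $\mu_d$ is at most $(1-2\epsilon)^2$. The observational study enters with a negative weight, and its confounding cancels part of the confounding left in the trials.

For long sequences, some such cancellation is necessary.

\begin{Proposition}[One study is not enough]\label{prop:single}
Under Assumption~\ref{as:split}, for each $S$ there are two models satisfying Assumption~\ref{as:ratio} that give the same law of $O$ in study $S$ and have $\E_*[Y]=\pm\theta$, where
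$\theta\ge1-2\exp\{-(K-|S|)(p_1-p_0)^2/2\}$.
\end{Proposition}

\section{Sharp identification theory for $\mu_d$ and $\lambda_d$}

\subsection{Two approximation problems}

Let $\xi_1,\ldots,\xi_K$ be independent, each equal to $u$ with probability $p_0$ and to $\ell$ otherwise, so that $\E\xi_t=1$. For a function $F$ on $\{\ell,u\}^K$, put $\|F\|_1=\E|F(\xi)|$ and $\|F\|_\infty=\max|F|$. Define
\begin{equation}\label{eq:delta}
\Delta_1(K,k)=\min_c\|F_c\|_1,\qquad \Delta_\infty(K,k)=\min_c\|F_c\|_\infty .
\end{equation}
Because $F_c(\xi)$ depends only on the number of coordinates equal to $u$, both are linear programs with $O(K)$ variables and constraints. They involve no data. We have $\Delta_1\le\Delta_\infty\le1$, where the value $1$ is attained by $c=0$, which ignores all the studies.

\subsection{The smallest worst-case bias}

For the lower bounds we give the investigator more power. In a \emph{design of order $k$}, usual care proposes a treatment $A_t^\circ\sim\pi_t(\cdot\mid G_t)$ at each decision. The investigator sees $H_t$ and the proposals so far and then chooses $A_t$, possibly at random, subject to $A_t\ne A_t^\circ$ for at most $k$ values of $t$. Only the treatment received affects the patient's course, and the proposals are added to the record. Every study with $|S|\le k$ can be run in this way. Two models satisfying Assumption~\ref{as:ratio} are \emph{$k$-equivalent} if they give the same law of the record under every design of order $k$. No number of patients can then distinguish them.

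\begin{theorem}[Smallest worst-case bias]\label{thm:radius}
Suppose Assumptions~\ref{as:transport} and~\ref{as:ratio} hold.

(i) For every model and every $c$,
\[
\sup_{|g|\le1}|\E^c[g]-\E_*[g]|\le\|F_c\|_1,\qquad \sup_d|\E^c[W_dY]-\mu_d|\le\|F_c\|_\infty .
\]

(ii) Under Assumption~\ref{as:split}, there are two $k$-equivalent models with $\E_*[Y]=\pm\Delta_1(K,k)$. In both, the observational propensities equal $e_t$.

(iii) Under Assumption~\ref{as:split}, there are a regime $d$ and two $k$-equivalent models with $\mu_d=\pm\Delta_\infty(K,k)$.
\end{theorem}

Thus $\Delta_1$ is exactly the smallest worst-case error with which the fully randomized trial can be reconstructed, and $\Delta_\infty$ is the corresponding error for the values of regimes. Adaptive overriding, recording the physician's intention, and nonlinear analyses cannot improve on the weights in~\eqref{eq:delta}.

\begin{corollary}[HTE and optimal regime]\label{cor:regret}
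Suppose Assumptions~\ref{as:transport} and~\ref{as:ratio} hold, and let $c$ attain $\Delta_\infty$. Then $\E^c$ determines every $\lambda_d(x)$ to within $\Delta_\infty$ and every $\tau(x)$ to within $2\Delta_\infty$. A maximizer of $\E^c[W_dY]$ over any class of regimes has value within $2\Delta_\infty$ of the best in that class. Under Assumption~\ref{as:split}, every method based on designs of order $k$ has worst-case expected regret at least $\Delta_\infty/2$ relative to the best regime.
\end{corollary}

\section{Asymptotic property}

We now fix $\ell$ and $u$, and let $K\to\infty$ with $k/K\to\kappa\in[0,1)$. Below, $b$ denotes a positive constant that depends only on $(\ell,u,\kappa)$.

\subsection{The threshold for all dynamic regimes}

\begin{theorem}[Threshold for the HTE and the optimal regime]\label{thm:all}
Let
\[
\kappa_\infty=\frac{u-\ell}{u+\ell}.
\]
For all large $K$, we have $\Delta_\infty(K,k)\le e^{-bK}$ if $\kappa>\kappa_\infty$, and $\Delta_\infty(K,k)\ge1-e^{-bK}$ if $\kappa<\kappa_\infty$.
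\end{theorem}

Above the threshold, under Assumptions~\ref{as:transport} and~\ref{as:ratio}, one set of weights recovers all HTEs and confounding functions with exponentially small bias. Below it, under Assumption~\ref{as:split}, a regime that almost always succeeds cannot be told apart from one that almost always fails.

In Example~\ref{ex:binary}, $\kappa_\infty=1-2\epsilon$. Usual care can there be represented as tossing a fair coin with probability $2\epsilon$ and acting on the hidden variables otherwise. About $2\epsilon K$ decisions are therefore randomized by nature, and the threshold is reached when $k+2\epsilon K=K$. These natural randomizations count one for one with the experimental ones, although the analyst never learns when they occurred. By comparison, enforcing a regime directly can require about $(1-\epsilon)K$ overrides.

\subsection{The threshold for the fully randomized trial}

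Much less randomization can suffice if the aim is to reproduce what a fully randomized trial would have shown. The next result assumes $\ell u\le1$, which holds in both examples.

\begin{theorem}[Threshold for the law of the fully randomized trial]\label{thm:law}
Suppose $\ell u\le1$, and let
\begin{equation}\label{eq:kappa1}
\kappa_1=\begin{cases}
\dfrac{2(1-\ell)(u-1)}{(\sqrt u+\sqrt\ell)^2},& p_0\ge(2p_1-1)^2,\\[3mm]
1-\dfrac{1-\ell}{u+\ell-2u\ell},& p_0<(2p_1-1)^2 .
\end{cases}
\end{equation}
For all large $K$, we have $\Delta_1(K,k)\le e^{-bK}$ if $\kappa>\kappa_1$, and $\Delta_1(K,k)\ge1-e^{-bK}$ if $\kappa<\kappa_1$.
\end{theorem}

For Example~\ref{ex:binary}, formula~\eqref{eq:kappa1} is the one displayed in the introduction. For Example~\ref{ex:msm}, it becomes
\[
\kappa_1=2\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2\quad(\Lambda\le3),\qquad \kappa_1=\frac{\Lambda-2}{\Lambda-1}\quad(\Lambda\ge3).
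\]
Under weak confounding, $\kappa_1$ is quadratic in the strength of confounding, whereas $\kappa_\infty$ is linear. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{Threshold fractions of randomized decisions.}\label{tab}
\begin{tabular}{lcccccccc}
\toprule
&\multicolumn{4}{c}{$\ell=2\epsilon$, $u=2-2\epsilon$}&\multicolumn{4}{c}{$\ell=1/\Lambda$, $u=\Lambda$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-9}
$\epsilon$ or $\Lambda$&0.4&0.3&0.2&0.1&1.5&2&3&5\\
\midrule
$\kappa_\infty$&0.200&0.400&0.600&0.800&0.385&0.600&0.800&0.923\\
$\kappa_1$&0.020&0.083&0.200&0.375&0.080&0.222&0.500&0.750\\
\bottomrule
\end{tabular}
\end{table}

Above $\kappa_1$, Theorem~\ref{thm:radius}(i) recovers the mean of every uniformly bounded estimating function that one would use in the fully randomized trial. In Example~\ref{ex:binary}, it also recovers most fixed treatment sequences $a\in\{0,1\}^K$. Indeed, taking $g$ to be $Y$ times a suitable sign function of the treatments gives
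\[
2^{-K}\sum_a|\E^c[W_aY]-\mu_a|\le\|F_c\|_1 .
\]
Between the two thresholds, all but an exponentially small fraction of the sequences can therefore be evaluated, while the best regime can remain hidden.

\begin{remark}
In Example~\ref{ex:msm}, a model must also reproduce $e_t$ as its observational propensity. The models in Theorem~\ref{thm:radius}(ii) do so, and hence $\kappa_1$ is the sharp threshold there as well. The models in Theorem~\ref{thm:radius}(iii) need not do so. Under this additional constraint $\kappa>\kappa_\infty$ remains sufficient for all regimes, but we do not claim that it is necessary. In Example~\ref{ex:binary} there is no such constraint, and both thresholds are sharp.
\end{remark}

\section{Integrative estimation and the required sample size}

Suppose there are $m\ge0$ observational patients and $n\ge1$ trial patients, and let $N=n+m$. We work within a stratum of $X$. If the studies sample one population, $X$ can instead be included in $L_1$. At enrollment, each trial patient is assigned to a study $S$ with $|S|\le k$, possibly at random and on the basis of earlier records, and $O$ is recorded. Define
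\[
\mathcal R_{n,m}=\inf\sup\E\big|\widehat\theta-\E_*[Y]\big|,
\]
where the infimum is over assignment rules and estimators, and the supremum is over models satisfying Assumption~\ref{as:ratio}.

Given $c\ne0$, put $c_0'=c_0n/N$, $c_i'=c_i$ for $i\ge1$, and $C=\sum_i|c_i'|$. For trial patient $j$, draw $I_j=i$ with probability $|c_i'|/C$, and then draw $S$ uniformly among the sets of size $I_j$. For a function $g$ with $|g|\le1$, the integrative estimator of $\E_*[g]$ is
\begin{equation}\label{eq:est}
\widehat\theta=\frac{c_0}{N}\sum_{j\in\mathrm{obs}}g(O_j)+\frac Cn\sum_{j\in\mathrm{trial}}\operatorname{sign}(c'_{I_j})g(O_j),
\end{equation}
with $\widehat\theta=0$ if $c=0$. We choose $c$ to attain
\[
\Delta_{n,m}=\min_c\Big\{\|F_c\|_1+N^{-1/2}|c_0|+n^{-1/2}\sum_{i=1}^k|c_i|\Big\}.
\]

\begin{theorem}[Minimax risk]\label{thm:risk}
Suppose Assumptions~\ref{as:transport} and~\ref{as:ratio} hold.

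(i) The estimator~\eqref{eq:est} has root mean squared error at most $\sqrt2\,\Delta_{n,m}$. Under Assumption~\ref{as:split},
\[
\Delta_{n,m}/8\le\mathcal R_{n,m}\le\sqrt2\,\Delta_{n,m}.
\]

(ii) Let $C_0=\max\{(1+\ell)/(1-\ell),(u+1)/(u-1)\}$ and $\eta=(1-k/K)(p_1-p_0)/2$. For every $m$, we have $\Delta_{n,m}\le\Delta_1+KC_0^Kn^{-1/2}$. If $n\le e^{4\eta^2K}$, then $\Delta_{n,m}\ge1-2e^{-2\eta^2K}$.
\end{theorem}

When $\ell u\le1$ and $\kappa_1<\kappa<1$, a trial size exponential in $K$ is thus sufficient for uniform consistency. Under Assumption~\ref{as:split} it is also necessary, however large the observational study. For a bounded estimand this is a real cost, since a fully randomized trial has error $n^{-1/2}$ for every $K$. For a fixed binary sequence the comparison is less severe. The fully randomized trial assigns that sequence with probability $2^{-K}$, and applying~\eqref{eq:est} to $g=2^{-K}W_aY$ with the weights for $\Delta_\infty$ needs, above $\kappa_\infty$, a sample size polynomial in $2^K$.

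\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:radius} and Corollary~\ref{cor:regret}}

\subsubsection{A roadmap}

For the upper bounds, we show that the dependent density ratios of any model are conditional means of the independent variables $\xi_t$. For the lower bounds, we take dual solutions of~\eqref{eq:delta} and use them as outcome regressions on hidden variables.

\subsubsection{Upper bounds}

The polynomial $F_c$ is affine in each coordinate, so $|F_c|\le\|F_c\|_\infty$ on $[\ell,u]^K$. Since $\E_*[W_d]=1$, Proposition~\ref{prop:bias} gives the second inequality in (i).

For the first, we use a sequential form of the two-point comparison of \citet{hoeffding}. Work in the fully randomized trial. Using an independent uniform variable for each $t$, set $\xi_t=u$ with probability $\{r_t(A_t)-\ell\}/(u-\ell)$, and $\xi_t=\ell$ otherwise. Given $(G_K,A_K,Y)$, the $\xi_t$ are independent with means $r_t(A_t)$. Hence
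\[
F_c(r)=\E_*[F_c(\xi)\mid G_K,A_K,Y].
\]
On the other hand, $A_t$ has law $e_t$ given $(G_t,\xi_1,\ldots,\xi_{t-1})$, and $\int r_t\,\de e_t=1$. The conditional probability of $\xi_t=u$ given these variables is therefore $p_0$, so $\xi$ has the product law used in~\eqref{eq:delta}. Jensen's inequality gives $\E_*|F_c(r)|\le\|F_c\|_1$, and Proposition~\ref{prop:bias} completes the proof of (i).

\subsubsection{Duality}

Let $\mathcal L$ be the span of the functions $\prod_{t\notin S}\xi_t$, $|S|\le k$, on $\{\ell,u\}^K$. Any function of one $\xi_t$ is affine, so
\begin{equation}\label{eq:span}
\prod_{t\notin D}\xi_t\prod_{t\in D}f_t(\xi_t)\in\mathcal L\qquad\text{for all }|D|\le k\text{ and all }f_t .
\end{equation}
The multilinear monomials in $\xi$ are linearly independent and $k<K$, so $1\notin\mathcal L$. Averaging over permutations of the coordinates increases neither norm. Thus $\Delta_1$ and $\Delta_\infty$ are the distances from $1$ to $\mathcal L$, and both are positive. By the Hahn--Banach theorem there are functions $\psi_1$ and $\psi_\infty$ such that, for $p\in\{1,\infty\}$,
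\begin{equation}\label{eq:dual}
\|\psi_1\|_\infty=\|\psi_\infty\|_1=1,\qquad \E\psi_p=\Delta_p,\qquad \E[\psi_pf]=0\quad(f\in\mathcal L).
\end{equation}

In both constructions below the $L_t$ are constants and $Y\in\{-1,1\}$. For a given design, the \emph{null law} is the law of the record when proposals are drawn from $e_t$ and $Y$ is an independent fair sign. For a given record, let $D=\{t:A_t\ne A_t^\circ\}$.

\subsubsection{Proof of (ii)}\label{sec:first}

For any $\psi$ with $\|\psi\|_\infty\le1$, define a model $\mathcal M(\psi)$ as follows. The $U_t$ are uniform on $[0,1)$ and independent of the past. Set $r_t(a)=u$ if $(v_t(a,H_t)+U_t)\bmod1<p_0$, and $r_t(a)=\ell$ otherwise. By Assumption~\ref{as:split}, $\pi_t=r_te_t$ is a probability kernel. The conditional mean of $Y$ is $\psi(r_1(A_1),\ldots,r_K(A_K))$.

Under any design, the density of the record with respect to the null law is
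\begin{equation}\label{eq:lik}
\E_U\Big[\prod_{t=1}^Kr_t(A_t^\circ)\big\{1+Y\psi(r_1(A_1),\ldots,r_K(A_K))\big\}\Big],
\end{equation}
where the record is held fixed and the $U_t$ are independent uniforms. In this expectation the pairs $(r_t(A_t^\circ),r_t(A_t))$ are independent over $t$, and each component has the law of $\xi_t$. Write $\xi_t=r_t(A_t)$ and $f_t(\xi_t)=\E_U[r_t(A_t^\circ)\mid\xi_t]$. Then~\eqref{eq:lik} equals
\[
1+Y\,\E\Big[\psi(\xi)\prod_{t\notin D}\xi_t\prod_{t\in D}f_t(\xi_t)\Big].
\]
For $\psi=\pm\psi_1$ this is $1$, by~\eqref{eq:span} and~\eqref{eq:dual}. Both models therefore produce the null law under every design of order $k$. In particular they are $k$-equivalent, and their observational propensities are $e_t$.

The same calculation applies to study $S$, for any $S$, with the factor $\prod_{t\notin S}r_t(A_t)$ in~\eqref{eq:lik}. It shows that under $\mathcal M(\psi)$ the treatments have the same law as under the reference, and that
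\begin{equation}\label{eq:mean}
\E_S[Y\mid A_1,\ldots,A_K]=\E\Big[\psi(\xi)\prod_{t\notin S}\xi_t\Big].
\end{equation}
Thus $\E_*[Y]=\E\psi$, which equals $\pm\Delta_1$ for $\psi=\pm\psi_1$.

\subsubsection{Proof of (iii) and Corollary~\ref{cor:regret}}

Let $\bar p=\min(p_0,q_0)$. Assumption~\ref{as:split} provides sets $Z_t=Z_t(H_t)$ of reference probability $\bar p$. Draw a hidden baseline vector $\zeta\in\{\ell,u\}^K$ whose law has density $|\psi_\infty|$ with respect to that of $\xi$. Set
\[
r_t(a)=\zeta_t\quad(a\in Z_t),\qquad r_t(a)=\frac{1-\bar p\zeta_t}{1-\bar p}\quad(a\notin Z_t).
\]
This density integrates to one, and it lies in $[\ell,u]$ because $\bar p\le p_0$ and $\bar p\le q_0$. Let $Y$ have conditional mean $\pm\operatorname{sign}\psi_\infty(\zeta)$ if $A_t\in Z_t$ for all $t$, and conditional mean $0$ otherwise.

The densities of the record in the two models can differ only when $A_t\in Z_t$ for all $t$. For such a record, $r_t(A_t^\circ)=\zeta_t$ when $t\notin D$, and $r_t(A_t^\circ)$ is some function $f_t(\zeta_t)$ when $t\in D$. The difference of the densities is therefore
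\[
2Y\,\E\Big[\psi_\infty(\xi)\prod_{t\notin D}\xi_t\prod_{t\in D}f_t(\xi_t)\Big]=0 .
\]
The regime that draws $A_t$ from $e_t$ conditioned on $Z_t$ has value $\pm\E\psi_\infty=\pm\Delta_\infty$. This proves (iii).

The upper bounds in Corollary~\ref{cor:regret} follow from (i) and the triangle inequality. For the lower bound, use the two models just constructed. Any regime has value $\pm w\Delta_\infty$, where $w$ is its probability of staying in all the $Z_t$, and both $w=0$ and $w=1$ occur. Its regrets in the two models are $(1-w)\Delta_\infty$ and $w\Delta_\infty$. The regime selected by a method has the same law in both models, so the two expected regrets sum to $\Delta_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Let $\gamma=\ell/u$, so that $\kappa_\infty=(1-\gamma)/(1+\gamma)$, and let $j$ be the number of coordinates of $\xi$ equal to $\ell$. Then $M_i(\xi)$ is $u^K\gamma^j$ times the average of $\prod_{t\in S}\xi_t^{-1}$ over $|S|=i$. This average is a symmetric multilinear polynomial of degree exactly $i$ in the indicators $1(\xi_t=\ell)$, and hence a polynomial of degree exactly $i$ in $j$. It follows that
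\[
\Delta_\infty=\min_h\max_{0\le j\le K}|1-h_j|,\qquad h_j=\gamma^jQ(j),\quad\deg Q\le k .
\]
Extend $h_j$ to all $j\ge0$ by the same formula. The generating functions $\Phi(z)=\sum_jh_jz^j$ of these sequences are exactly the functions $R(z)/(1-\gamma z)^{k+1}$ with $\deg R\le k$.

\textit{First, suppose $\kappa>\kappa_\infty$.} For $0<\rho<1$, put
\[
f(z)=\frac{1-\gamma}{1-\gamma\rho^2}\cdot\frac{z-\gamma\rho^2}{1-\gamma z},\qquad \Phi(z)=\frac{1-f(z)^{k+1}}{1-z}.
\]
Since $f(1)=1$, the function $\Phi$ has the required form, and $\sum_j(1-h_j)z^j=f(z)^{k+1}/(1-z)$. On $|z|=\rho$ we have $|z-\gamma\rho^2|=\rho|1-\gamma z|$. Cauchy's estimate gives
\[
\Delta_\infty\le\frac{\rho^{-K}}{1-\rho}\Big\{\frac{\rho(1-\gamma)}{1-\gamma\rho^2}\Big\}^{k+1}.
\]
The exponent $\kappa\log\{\rho(1-\gamma)/(1-\gamma\rho^2)\}-\log\rho$ vanishes at $\rho=1$, where its derivative is $\kappa/\kappa_\infty-1>0$. It is therefore negative for some $\rho<1$.

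\textit{Second, suppose $\kappa<\kappa_\infty$.} Take an optimal $h$, so that $|h_j|\le2$ for $j\le K$. Let $B(z)=(z-\gamma)/(1-\gamma z)$, which satisfies
\[
|B(z)|^2=1+\frac{(1-\gamma^2)(|z|^2-1)}{|1-\gamma z|^2}.
\]
Thus $|B|=1$ on the unit circle, and $|B|\le B(\rho)$ on $|z|=\rho$ when $1<\rho<1/\gamma$. The function $\Phi/B^{k+1}=R(z)/(z-\gamma)^{k+1}$ is a power series in $1/z$ on $|z|>\gamma$. Its mean square on $|z|=\rho$ is therefore at most its mean square on $|z|=1$. By Parseval's identity,
\[
\rho^{2K}\sum_{j\ge K}h_j^2\le\sum_{j\ge0}\rho^{2j}h_j^2\le B(\rho)^{2k+2}\sum_{j\ge0}h_j^2 .
\]
Because $B(1)=1$ and $B'(1)=1/\kappa_\infty$, we can fix $\rho>1$ so that $\vartheta=B(\rho)^{k+1}\rho^{-K}$ is exponentially small. Then
\[
h_K^2\le\frac{\vartheta^2}{1-\vartheta^2}\sum_{j<K}h_j^2\le\frac{4K\vartheta^2}{1-\vartheta^2},
\]
and $\Delta_\infty\ge1-|h_K|$ completes the proof. \qed

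\subsection{Proof of Theorem~\ref{thm:law}}

\subsubsection{Preliminaries}

Let $J$ be the number of coordinates of $\xi$ equal to $u$. For a symmetric function $F$, the norm $\|F\|_1$ is the sum of the absolute values of the coefficients of the polynomial $\E[F(\xi)z^J]$. We denote this sum by $|\cdot|_1$. We have
\[
\E[M_i(\xi)z^J]=(q_1+p_1z)^{K-i}(q_0+p_0z)^i ,
\]
and the two linear factors are linearly independent. Hence
\begin{equation}\label{eq:poly}
\Delta_1=\min_{\deg R\le k}\big|(q_0+p_0z)^K-(q_1+p_1z)^{K-k}R(z)\big|_1 .
\end{equation}
Complex coefficients may be allowed in $R$, since taking real parts does not increase the norm.

Put $\delta_0=2p_0-1$ and $\delta=2p_1-1$. The condition $\ell u\le1$ is equivalent to $p_0+p_1\ge1$. Thus $-\delta\le\delta_0<\delta<1$, and in particular $\delta>0$. Define
\[
\Xi(s)=\begin{cases}2s\delta-1,&0\le s\le\delta,\\ s\delta-\{(1-\delta^2)(1-s^2)\}^{1/2},&\delta\le s\le1 .\end{cases}
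\]
This function is continuous and increases strictly from $-1$ to $\delta$. Let $s_*\in(0,1)$ solve $\Xi(s_*)=\delta_0$. If $p_0<\delta^2$, then $s_*=p_0/\delta$. Otherwise $\arccos s_*=\arccos\delta_0-\arccos\delta$, which gives
\[
1-s_*=2\{(p_1q_0)^{1/2}-(p_0q_1)^{1/2}\}^2=2p_0q_0(\sqrt u-\sqrt\ell)^2 .
\]
In both cases $1-s_*=\kappa_1$.

The change of variables $z=(1+\ii y)/(1-\ii y)$ maps the upper half-plane onto the unit disc, with $y=0$ sent to $z=1$, and
\[
q_0+p_0z=\frac{1+\ii\delta_0y}{1-\ii y},\qquad q_1+p_1z=\frac{1+\ii\delta y}{1-\ii y}.
\]
Both directions of the theorem use the following equilibrium measure.

\begin{lemma}\label{lem:pot}
Let $0<s<1$ and $\phi(y)=\frac12\log(1+y^2)-\frac s2\log(1+\delta^2y^2)$. There is an even positive measure $\omega$ on $\mathbb R$ of mass $1-s$, with density at most a constant times $(1+x^2)^{-1}$, whose support $I$ is $\mathbb R$ or an interval $[-a,a]$. For a suitable constant, $V(y)=\int\log|y-x|\,\de\omega(x)+\mathrm{const}$ has the following properties.

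(a) It is continuous on $\mathbb C$, harmonic off $I$, and equal to $(1-s)\log(1+|y|)+O(1)$.

(b) We have $V=\phi$ on $I$ and $V\le\phi$ on $\mathbb R$.

(c) Its restriction to $\operatorname{Im}y\ge0$ is smooth near $0$, and its derivative at $0$ in the direction $\ii$ is $s\delta-\Xi(s)$.
\end{lemma}

\begin{proof}
If $s\le\delta$, let $\omega$ have density $\pi^{-1}\{(1+x^2)^{-1}-s\delta(1+\delta^2x^2)^{-1}\}$, which is positive. The Cauchy law with scale $\sigma$ has logarithmic potential $\log|y+\ii\sigma|$ on $\operatorname{Im}y\ge0$. We may therefore take $V(y)=\log|y+\ii|-s\log|\delta y+\ii|$ there, with $V(\bar y)=V(y)$. All claims follow, and the derivative in (c) is $1-s\delta$.

If $s>\delta$, put $a^2=(1-s^2)/(s^2-\delta^2)$ and $\alpha=(s^2-\delta^2)(1+a^2)^{1/2}$. Direct substitution gives
\begin{equation}\label{eq:ident}
\alpha(1+a^2)^{1/2}=1-\delta^2,\qquad \alpha(1+\delta^2a^2)^{1/2}=s(1-\delta^2).
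\end{equation}
On $\mathbb C\setminus[-a,a]$, with the branch $(y^2-a^2)^{1/2}\sim y$ at infinity, consider the odd function
\[
\mathcal C(y)=\frac{y}{1+y^2}-\frac{s\delta^2y}{1+\delta^2y^2}-\frac{\alpha(y^2-a^2)^{1/2}}{(1+y^2)(1+\delta^2y^2)}.
\]
The first two terms sum to $\phi'$, whose residues at $\ii$ and $\ii/\delta$ are $1/2$ and $-s/2$. By~\eqref{eq:ident}, the last fraction has the same residues. Thus $\mathcal C$ has no poles, and $\mathcal C(y)\sim(1-s)/y$ at infinity. Cauchy's formula gives $\mathcal C(y)=\int(y-x)^{-1}\de\omega(x)$, where $\omega$ has mass $1-s$ and density
\[
-\frac1\pi\operatorname{Im}\mathcal C(x+\ii0)=\frac{\alpha(a^2-x^2)^{1/2}}{\pi(1+x^2)(1+\delta^2x^2)},\qquad|x|\le a .
\]
This gives (a). Along the real line, $V'=\operatorname{Re}\mathcal C$ equals $\phi'$ on $(-a,a)$ and is less than $\phi'$ on $(a,\infty)$. Choosing the constant so that $V(0)=0$ gives (b). Finally, $\mathcal C$ continues analytically from above across $(-a,a)$, and the derivative in (c) is $-\operatorname{Im}\mathcal C(\ii0)=\alpha a=\{(1-\delta^2)(1-s^2)\}^{1/2}$.
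\end{proof}

Define
\begin{equation}\label{eq:T}
T=V(y)+s\log|1+\ii\delta y|-\log|1-\ii y| .
\end{equation}
For real $y$ we have $T=V-\phi$. Thus $T\le0$ on $\mathbb R$ and $T=0$ on $I$. Its derivative at $0$ in the direction $\ii$ is $-1-\Xi(s)$.

\subsubsection{Above the threshold}

Let $\kappa>\kappa_1$ and $s=1-\kappa$, so that $\Xi(s)<\delta_0$. Let $\widetilde\omega$ be the image of $\omega$ on the unit circle. If $\zeta$ is the image of $x$, then $|z-\zeta|=2|y-x|/(|1-\ii y||1-\ii x|)$. Consequently, as a function of $z$,
\begin{equation}\label{eq:Tz}
T=\int\log|z-\zeta|\,\de\widetilde\omega(\zeta)+s\log|q_1+p_1z|+c_*
\end{equation}
for a constant $c_*$. The integral is continuous in $z$, because $\widetilde\omega$ has a bounded density.

\textit{First, we choose a contour.} Put
\[
\Gamma=T-\log|q_0+p_0z|=V(y)+s\log|1+\ii\delta y|-\log|1+\ii\delta_0y| .
\]
For $y\in I$ we have $\Gamma=\frac12\log\{(1+y^2)/(1+\delta_0^2y^2)\}$, which increases strictly with $|y|$. If $I=[-a,a]$ and $y>a$, the symmetry of $\omega$ gives $V'(y)=\int y(y^2-x^2)^{-1}\de\omega(x)\ge(1-s)/y$. Since $|\delta_0|\le\delta$,
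\[
\Gamma'(y)\ge(1-s)\Big(\frac1y-\frac{\delta^2y}{1+\delta^2y^2}\Big)>0 .
\]
Therefore $\Gamma>0$ on the unit circle, including $z=-1$, except at $z=1$, where $\Gamma=0$. At $y=0$, the derivative of $\Gamma$ in the direction $\ii$ is $\delta_0-\Xi(s)>0$. By Lemma~\ref{lem:pot}(c), $\Gamma$ increases along inward radii in a neighborhood of $z=1$. On the remaining compact arc, $\Gamma$ has a positive minimum and is continuous nearby, with values in $(-\infty,\infty]$. Hence there is $\rho\in(q_1/p_1,1)$ such that
\begin{equation}\label{eq:gap}
b_0:=\min_{|z|=\rho}\Gamma>0 .
\end{equation}

\textit{Second, we construct the polynomial.} Choose $\zeta_0,\ldots,\zeta_k$ on the unit circle so that the measures with mass $1/K$ at each point converge weakly to $\widetilde\omega$. Put
\[
\Omega(z)=\prod_{i=0}^k(z-\zeta_i),\qquad \Pi(z)=(q_1+p_1z)^{K-k}\Omega(z).
\]
By~\eqref{eq:Tz}, $K^{-1}\log|\Pi|\to T-c_*$ uniformly on $|z|=\rho$. On the unit circle we use the principle of descent \citep[Theorem I.6.8]{saff}. It states that if positive measures $\nu_K$ on a fixed compact set converge weakly to $\nu$ and $z_K\to z$, then $\limsup\int\log|z_K-\zeta|\,\de\nu_K\le\int\log|z-\zeta|\,\de\nu$. Applying it along convergent subsequences of maximizers of $|\Pi|$, and using $T\le0$, gives
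\begin{equation}\label{eq:descent}
\max_{|z|=1}|\Pi(z)|\le e^{-c_*K+o(K)}.
\end{equation}

The polynomial $\Pi$ has degree $K+1$. By partial fractions, $(q_0+p_0z)^K/\Pi(z)$ is the sum of its principal part at $-q_1/p_1$ and a function $R/\Omega$ with $\deg R\le k$. The point $-q_1/p_1$ is its only pole in $|z|\le\rho$. Writing the principal part as a Cauchy integral, we obtain, for $|z|=1$,
\[
(q_0+p_0z)^K-(q_1+p_1z)^{K-k}R(z)=\frac{\Pi(z)}{2\pi\ii}\oint_{|\zeta|=\rho}\frac{(q_0+p_0\zeta)^K}{\Pi(\zeta)(z-\zeta)}\,\de\zeta .
\]
By~\eqref{eq:gap} and~\eqref{eq:descent}, the right side has modulus at most $(1-\rho)^{-1}e^{-b_0K+o(K)}$. For a polynomial of degree at most $K$, the norm $|\cdot|_1$ is at most $(K+1)^{1/2}$ times its maximum modulus on the unit circle. Thus~\eqref{eq:poly} gives $\Delta_1\le e^{-b_0K+o(K)}$.

\subsubsection{Below the threshold}

Let $\kappa<\kappa_1$, and fix $s\in(s_*,1-\kappa)$. Then $\Xi(s)>\delta_0$, and $K-k\ge sK$ for large $K$. Let
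\[
\Phi(z)=(q_1+p_1z)^{K-k}R(z)=\sum_jh_jz^j
\]
attain the minimum in~\eqref{eq:poly}, with real coefficients. Since $\Delta_1\le1$, we have $\sum_j|h_j|\le2$, so $|\Phi|\le2$ on the closed unit disc.

\textit{First, we bound $\Phi$ near $z=1$.} Write $\Phi=(1+\ii\delta y)^{K-k}\widetilde R(y)/(1-\ii y)^K$, where $\deg\widetilde R\le k$. The function
\[
(K-k-sK)\log|1+\ii\delta y|+\log|\widetilde R(y)|-KV(y)
\]
is subharmonic off $I$ and bounded above, by Lemma~\ref{lem:pot}(a). On $I$ it equals $\log|\Phi|\le\log2$. A subharmonic function that is bounded above on a domain with nonpolar boundary obeys the maximum principle even if the boundary point $\infty$ is ignored \citep[Theorem 3.6.9]{ransford}. The bound $\log2$ therefore holds everywhere, which means that $|\Phi|\le2e^{KT}$.

The point $z=e^{\ii\theta-\beta}$ corresponds to $y=\tan\{(\theta+\ii\beta)/2\}$. At $\theta=\beta=0$, the derivative of $T$ in $\beta$ is $-\{1+\Xi(s)\}/2<-p_0$. Choose $\eta>0$ with $p_0+2\eta<\{1+\Xi(s)\}/2$. Since $T=0$ on $I$, Lemma~\ref{lem:pot}(c) yields $\theta_0,\beta_0>0$, independent of $K$, such that
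\begin{equation}\label{eq:local}
|\Phi(e^{\ii\theta-\beta})|\le2e^{-K\beta(p_0+2\eta)},\qquad|\theta|\le\theta_0,\quad0\le\beta\le\beta_0 .
\end{equation}

\textit{Second, we show that $h$ has almost no net mass near $Kp_0$.} For real $x$,
\[
\sum_jh_je^{-(j-x)^2/(2K)}=\Big(\frac K{2\pi}\Big)^{1/2}\int_{\mathbb R}e^{-K\theta^2/2-\ii\theta x}\,\Phi(e^{\ii\theta})\,\de\theta .
\]
Shift the contour to $\mathbb R+\ii\beta$. Use~\eqref{eq:local} when $|\theta|\le\theta_0$, and use $|\Phi|\le2$ otherwise. For $x\le K(p_0+\eta)$, the sum has modulus at most
\[
2e^{K\beta^2/2}\big(e^{-K\beta\eta}+2e^{K\beta-K\theta_0^2/2}\big),
\]
which is exponentially small for a sufficiently small fixed $\beta>0$. Now put
\[
\chi(j)=(2\pi K)^{-1/2}\int_{|x-Kp_0|\le\eta K}e^{-(j-x)^2/(2K)}\,\de x\in[0,1].
\]
Integrating the last bound shows that $\sum_jh_j\chi(j)$ is exponentially small. With $Z$ standard normal and independent of $J$,
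\[
\E\chi(J)=\pr\big(|J-Kp_0+K^{1/2}Z|\le\eta K\big),
\]
which is exponentially close to one by Hoeffding's inequality and the normal tail bound. The proof is completed by
\[
\Delta_1=\sum_j|\pr(J=j)-h_j|\ge\E\chi(J)-\sum_jh_j\chi(j).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:risk} and Proposition~\ref{prop:single}}

\textit{First, we prove (i).} The estimator~\eqref{eq:est} has mean $\E^c[g]$, so its bias is at most $\|F_c\|_1$ by Theorem~\ref{thm:radius}. Its standard deviation is at most
\[
\frac{|c_0|\sqrt m}{N}+\frac{C}{\sqrt n}=\frac{|c_0|(\sqrt m+\sqrt n)}{N}+\frac1{\sqrt n}\sum_{i\ge1}|c_i| .
\]
Since $\sqrt m+\sqrt n\le\sqrt{2N}$, the upper bound follows.

Linear programming duality gives
\begin{equation}\label{eq:dualrisk}
\Delta_{n,m}=\max\big\{\E\psi:\ \|\psi\|_\infty\le1,\ |\E[\psi M_0]|\le N^{-1/2},\ |\E[\psi M_i]|\le n^{-1/2}\ (1\le i\le k)\big\},
\end{equation}
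and the maximizer can be taken symmetric. Compare the models $\mathcal M(\psi/2)$ and $\mathcal M(0)$ of \S\ref{sec:first}. Their estimands differ by $\Delta_{n,m}/2$. In study $S$ the treatments have the same law under both. By~\eqref{eq:mean} and symmetry, the conditional means of $Y$ are $\E[\psi M_{|S|}]/2$ and $0$. A sign with mean $w$ has Kullback--Leibler divergence at most $w^2$ from a fair sign. By the chain rule, under any assignment rule the divergence between the two laws of all the data is at most $m/(4N)+n/(4n)\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. The two mean absolute errors of any estimator therefore sum to at least $(\Delta_{n,m}/2)(1-1/2)$, which proves the lower bound.

\textit{Second, we prove (ii).} Since $F_c$ is affine in each coordinate,
\[
1-\sum_{i=0}^kc_iz^{K-i}=F_c(z,\ldots,z)=\E\Big[F_c(\xi)\Big(\frac{z-\ell}{1-\ell}\Big)^{J}\Big(\frac{u-z}{u-1}\Big)^{K-J}\Big].
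\]
Cauchy's estimate on $|z|=1$ gives $|c_i|\le C_0^K\|F_c\|_1$. Thus the weights attaining either $\Delta_1$ or $\Delta_\infty$ satisfy $\sum_i|c_i|\le KC_0^K$. This proves the first claim.

For the second, let $\chi=1\{J\le K(p_0+\eta)\}$, with $\eta$ as in the theorem, and let $\psi=\chi-\E[\chi M_0]$. Weighting the law of $\xi$ by $\prod_{t\notin S}\xi_t$ keeps the coordinates independent and changes $p_0$ to $p_1$ outside $S$. If $|S|\le k$, the mean of $J$ is then at least $K(p_0+2\eta)$. Hoeffding's inequality gives
\[
\E\chi\ge1-e^{-2\eta^2K},\qquad 0\le\E[\chi M_i]\le e^{-2\eta^2K}\quad(0\le i\le k).
\]
Since $\E M_i=1$, we obtain $\|\psi\|_\infty\le1$, $\E[\psi M_0]=0$, $|\E[\psi M_i]|\le e^{-2\eta^2K}$, and $\E\psi\ge1-2e^{-2\eta^2K}$. When $n\le e^{4\eta^2K}$, this $\psi$ is feasible in~\eqref{eq:dualrisk}, which proves the second claim.

\textit{Finally, we prove Proposition~\ref{prop:single}.} The claim is trivial if $|S|=K$. Otherwise, construct the preceding $\psi$ with $k=0$ from the $K-|S|$ coordinates outside $S$. Then $\E[\psi\prod_{t\notin S}\xi_t]=0$. By~\eqref{eq:mean}, the models $\mathcal M(\pm\psi)$ give the same law of $O$ in study $S$. They have $\E_*[Y]=\pm\E\psi$, and $\E\psi\ge1-2\exp\{-(K-|S|)(p_1-p_0)^2/2\}$. \qed

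\end{document}
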